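# Linear Orderings, Local Growth and Well-Separated Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The structure theorem of Arora, Rao and Vazirani finds two large sets at distance $\Omega(1/\sqrt{\log n})$ in any well-spread $n$-point $\ell_2^2$ metric. We prove a stronger theorem that treats all scales at once with the same loss. Every $n$-point $\ell_2^2$ metric has a random linear ordering with the following property. For every set, the number of positions it spans, multiplied by the spacing of the points around it, is in expectation $O(\sqrt{\log n})$ times its diameter. The factor is optimal.

The two-set theorem is a special case. We also obtain randomized $O(\sqrt{\log n})$-approximations for MINIMUM LINEAR ARRANGEMENT, MINIMUM CONTAINING INTERVAL GRAPH and MINIMUM STORAGE-TIME PRODUCT. The best previous ratio known to us for these problems is $O(\sqrt{\log n}\log\log n)$. The ratio for SPARSEST CUT itself is not lowered.

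## 1. Introduction

Many graph algorithms lay the vertices out on a line so that few edges are long. A partitioning algorithm inspects such a layout at a single position and cuts there. An ordering algorithm needs the layout to be good at every position and every length scale.

Leighton and Rao [1999] approximated balanced cuts within $O(\log n)$ using linear programming. Arora, Rao and Vazirani [2009], henceforth ARV, reduced this to $O(\sqrt{\log n})$ by working with $\ell_2^2$ metrics, that is, squared Euclidean distances that obey the triangle inequality. Their main theorem says that a well-spread $\ell_2^2$ metric contains two sets of size $\Omega(n)$ at distance $\Omega(1/\sqrt{\log n})$. The hypercube shows that this distance cannot be increased, so a stronger theorem must deliver more for the same loss.

In this article, we deliver an entire ordering. Theorem 1 arranges the points of an arbitrary $\ell_2^2$ metric on a line with an average stretch of $O(\sqrt{\log n})$, measured against how crowded the metric is near the set being stretched. Reading off the two ends of the line gives the ARV theorem. Reading off $k$ blocks gives $k$ sets of size $\Omega(n/k)$ at mutual distance $\Omega(1/(k\sqrt{\log n}))$, provided that balls of radius $r\ge 1/(32k)$ contain at most $rn$ points.

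The key is a parameter $h$ that measures how fast balls grow at the current scale. Separating two sets costs only $\sqrt h$, and the separation can be confined to the region where the growth really is at least $h$. When $h$ is small, the saving pays for a careful choice of cuts. When $h$ is large, a careless choice is affordable, because no region has fast growth at many scales.

### 1.1. Ordering problems

In MINIMUM LINEAR ARRANGEMENT (MLA), the goal is to order the vertices of a weighted graph so as to minimize the total weighted length of the edges. Even et al. [2000] approximated it within $O(\log n\log\log n)$, and Rao and Richa [2004] within $O(\log n)$.

Charikar et al. [2010] and Feige and Lee [2007] combined the Rao–Richa method with the ARV theorem and obtained $O(\sqrt{\log n}\log\log n)$. Charikar et al. proved the same bound for the interval graph and storage-time problems. Their rounding of $\ell_2^2$ spreading metrics is the closest predecessor of Theorem 1. We remove the factor $\log\log n$ for all three problems.

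### 1.2. Related prior work

**1.2.1. Local growth.** Chang, Naor and Ren [2024] showed that the $\log n$ in the ARV theorem can be replaced by the logarithm of a ratio of ball sizes. They used this to settle the integrality gap for sparsest cut with general demands. The idea behind our Lemma 6 is theirs. We give a short direct proof of the form we need, using the Lipschitz extension formula of McShane [1934] and the Gaussian Poincaré inequality. Summing logarithms of ball ratios over scales, as we do in Lemma 8, is familiar from Fakcharoenphol et al. [2004].

**1.2.2. Cutting at many levels.** Lemma 7, and the idea of charging for many parallel cuts at once, come from Rao and Richa [2004]. What is new here is to let the number of weight classes in that argument depend on the local growth, and to charge the remainder to that growth.

**1.2.3. Lower bounds.** A recent preprint [OpenAI 2026] gives an integrality gap of $\Omega(\sqrt{\log n}/(\log\log n)^3)$ for the uniform sparsest cut relaxation. Devanur et al. [2006] gave a gap of $\Omega(\log\log n)$ for the MLA relaxation. We use neither result.

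## 2. Definitions and Results

Throughout, $V$ has $n\ge2$ points and $\Lambda=1+\ln n$. An *$\ell_2^2$ metric* on $V$ is a function $d(x,y)=|v_x-v_y|^2$, for vectors $v_x$, that satisfies the triangle inequality. Distinct points may be at distance zero. Balls $B(x,r)$ are closed, and $B_U(x,r)=B(x,r)\cap U$.

All $O(\cdot)$ constants are absolute. Algorithms are randomized and run in expected polynomial time. As is customary, we ignore the finite precision of real arithmetic and of semidefinite programming.

An *ordering* is a bijection $\pi:V\to\{1,\dots,n\}$. The *span* of a nonempty set $A$ is $\operatorname{span}_\pi(A)=\max\pi(A)-\min\pi(A)$. A cluster of many nearby points has a large span in every ordering, so spans must be measured against crowding.

**Definition 1 (spacing).** For $0<t<n$, let $\rho_A(t)$ be the least $r\ge0$ such that more than $t$ points lie within distance $r$ of $A$. The *spacing* around $A$ at size $q\in(0,n)$ is
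$$\sigma_A(q)=\inf_{q\le t<n}\rho_A(t)/t .$$
This is nondecreasing in $q$. The *normalized span* of $A$ is $\Phi_\pi(A)=s\cdot\sigma_A(s/4)$, where $s=\operatorname{span}_\pi(A)$. It is $0$ if $s=0$.

### 2.1. Main theorem about orderings

**THEOREM 1 (MAIN).** *There is a constant $C\ge 1$ with the following property. Given an $\ell_2^2$ metric on $V$ and a list of nonempty sets $A\subseteq V$ with weights $w_A\ge0$, one can find an ordering $\pi$ with*
$$\sum_A w_A\,\Phi_\pi(A)\le C\sqrt\Lambda\,\sum_A w_A\operatorname{diam}(A). \tag{1}$$
*Consequently, there is a distribution on orderings under which $\mathbb E\,\Phi_\pi(A)\le C\sqrt\Lambda\operatorname{diam}(A)$ for every nonempty $A\subseteq V$.*

The second statement follows from the first. If it failed, a hyperplane separating the convex hull of the vectors $(\Phi_\pi(A))_A$ from the required bounds would give nonnegative weights violating (1).

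**2.1.1. Corollary to the main theorem: many separated sets.**

**COROLLARY 2.** *There is a constant $b>0$ with the following property. Let $k\ge2$, and suppose that every ball of radius $r\ge1/(32k)$ in an $\ell_2^2$ metric contains at most $rn$ points. Then one can find $k$ sets, each of size at least $n/(16k)$, at mutual distance more than $\Delta=b/(k\sqrt\Lambda)$.*

PROOF. The hypothesis forces $n\ge32k$. Take $b=1/(1024C)$, and apply Theorem 1 to the balls $A_u=B(u,\Delta)$ with unit weights.

For $t\ge n/(32k)$, the ball $B(u,t/n)$ has at most $t$ points. Hence $\rho_{A_u}(t)\ge t/n-\Delta\ge t/(2n)$. Call $u$ *bad* if $A_u$ has span at least $n/(8k)$. A bad $u$ has $\Phi_\pi(A_u)\ge1/(16k)$. By (1), the number of bad points is at most $16k\cdot C\sqrt\Lambda\cdot2\Delta n=n/32$.

Divide the ordering into $4k$ consecutive blocks, each with at least $n/(8k)$ points. Of the $2k$ even-numbered blocks, at most $k/2$ contain $n/(16k)$ or more bad points. Choose $k$ of the others and delete their bad points. Two surviving points $u,v$ in different blocks are more than $n/(8k)$ positions apart, so $v\notin A_u$. □

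**Remark 1 (the ARV theorem).** Suppose the vectors have unit length, so that distances are at most $4$, and the average distance is at least $\kappa>0$.

- Suppose some ball $B(z,\kappa/8)$ has at least $n/64$ points. The average distance to $z$ is at least $\kappa/2$, so at least $\kappa n/16$ points are at distance at least $\kappa/4$ from $z$. These points and the ball are $\kappa/8$ apart.
- Otherwise, the metric $8d/\kappa$ satisfies Corollary 2 with $k=2$.

In both cases we obtain two sets of size $\Omega(\kappa n)$ at distance $\Omega(\kappa/\sqrt{\log n})$, which is ARV's Theorem 1. A factor $o(\sqrt{\log n})$ in (1) would in the same way give separation $\omega(1/\sqrt{\log n})$. This is impossible on the hypercube [Arora et al. 2009, Remark 2], so Theorem 1 is optimal up to the value of $C$.

### 2.2. Approximation algorithms

In MLA for hypergraphs, we minimize $\sum_Aw_A\operatorname{span}_\pi(A)$ over the hyperedges $A$. In MINIMUM CONTAINING INTERVAL GRAPH, we seek an interval supergraph of a given graph, on the same vertices, with the fewest edges in total.

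**THEOREM 3.** *MLA, for graphs and for hypergraphs with nonnegative weights, and MINIMUM CONTAINING INTERVAL GRAPH have $O(\sqrt{\log n})$-approximation algorithms.*

In MINIMUM STORAGE-TIME PRODUCT, we are given a directed acyclic graph with nonnegative arc weights. We seek a topological ordering that minimizes $\sum_{(u,v)}w_{uv}(\pi(v)-\pi(u))$.

**THEOREM 4.** *MINIMUM STORAGE-TIME PRODUCT has an $O(\sqrt{\log n})$-approximation algorithm.*

## 3. Finding the Ordering

Fix $\eta=10^{-5}$ and $\gamma=2^{-11}$.

**Definition 2 (radius and core).** Let $U\subseteq V$ have $m$ points. Its *radius* $R$ is the least $r$ such that $|B_U(z,r)|>m/4$ for some $z\in U$. Fix such a $z$ for $r=R$. The *core* of $U$ is $K=B_U(z,R)$.

### 3.1. Broad outline of proof

Given $U$, we find two large sets $S,T\subseteq U$ at distance about $R/\sqrt h$. Every distance level between them is a balanced cut. We cut at all the sufficiently light levels, place the resulting layers in order, and recurse on each layer.

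The cost has two parts, governed by an integer $\nu$.

- The first part is charged at a rate of about $\nu\sqrt h$ to the sets that are actually cut. Each set pays this only once.
- The second part is charged at a rate of about $2^{-\nu}\sqrt h$ to all sets near $S$. A set may pay this many times.

The choice $\nu\approx\sqrt{\Lambda/h}$ makes the first rate $O(\sqrt\Lambda)$ and the second $O(h/\sqrt\Lambda)$. Since $S$ lies where balls really grow by a factor $e^{h-1}$, the suitably weighted values of $h$ seen by any one set add up to $O(\Lambda)$.

### 3.2. Three lemmas

The geometric input consists of the next two statements, which are proved in Section 4.

**LEMMA 5.** *Let $R>0$ and $h\ge1$, and let $N\subseteq V$ satisfy $1\le|N|\le e^{h-1}$. One can sample a function $F:V\to\mathbb R$ such that:*

*(a) always, $|F(x)-F(x')|\ge1/10$ implies $d(x,x')\ge\eta R/\sqrt h$;*

*(b) if $x,x'$ are both within $3\eta R$ of $N$ and $d(x,x')>R/2$, then $\Pr[|F(x)-F(x')|\ge1/10]\ge1/2$.*

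**LEMMA 6 (ONE SCALE).** *If $U$ has radius $R>0$, one can find $S,T\subseteq U$ and $h\in[1,\Lambda]$ such that:*

*(i) $|S|,|T|\ge m/256$ and $d(S,T)\ge\eta R/\sqrt h$;*

*(ii) $S\subseteq B(z,2R)$;*

*(iii) $|B_U(x,\eta R)|\le e^{1-h}m$ for every $x\in S$.*

Whenever we apply Lemma 6, we write
$$L=\eta R/(8\sqrt h).$$

The second tool chooses the levels at which to cut.

**LEMMA 7 (LIGHT LEVELS).** *Let $c\ge0$ be a step function on $[0,L)$. Suppose $c\le M$ on a finite union of intervals $E$ of measure at least $L/4$. For every integer $\nu\ge1$, there is $\theta$ such that $\Theta=\{t\in E:c(t)\le\theta\}$ is nonempty and*
$$\theta\le\frac{8\nu}{L}\int_\Theta c+2^{-\nu}M .$$

PROOF. If some $t\in E$ has $c(t)\le2^{-\nu}M$, take $\theta=2^{-\nu}M$. Otherwise, for some $j\in\{1,\dots,\nu\}$, the function $c$ lies in $(2^{-j}M,2^{1-j}M]$ on a subset of $E$ of measure at least $L/(4\nu)$. Take $\theta=2^{1-j}M$. Then $\int_\Theta c\ge L\theta/(8\nu)$. □

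The third tool bounds the repeated charges.

**LEMMA 8 (TELESCOPING).** *Let $A\neq\emptyset$ have diameter at most $\delta$. Let $U_1\supset\dots\supset U_p\supseteq A$ have sizes $m_j$ with $m_{j+1}\le(1-\gamma)m_j$, and radii $R_j>0$. Let $S_j,h_j,L_j$ be given by Lemma 6, and suppose $d(A,S_j)\le\eta R_j/4$ for all $j$. Let $s_1\ge\dots\ge s_p\ge0$ satisfy $s_j\le16R_j/m_j$. Then, with $\beta_j=m_js_j/R_j$,*
$$\sum_j\beta_jh_j\min(\delta,L_j)=O(\Lambda\delta).$$

PROOF. The hypotheses give $\beta_j\le16$ and
$$\beta_jR_j\le m_js_i\le16R_i\,m_j/m_i\qquad(i\le j). \tag{2}$$
They also give $\sum_{j\ge i}m_j\le m_i/\gamma$ and $p\le\Lambda/\gamma$.

First consider the indices with $\delta>\eta R_j/4$, and let $i$ be the first of them. Each such term is at most $\beta_jh_jL_j\le(\eta/8)\sqrt\Lambda\,\beta_jR_j$. By (2), their sum is at most $2\eta\sqrt\Lambda R_i/\gamma\le8\sqrt\Lambda\,\delta/\gamma$.

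Discard these indices and renumber the rest as $1,\dots,p$. It suffices to show that $\sum_j\beta_jh_j=O(\Lambda)$.

Fix $a\in A$. It is within $\eta R_j/2$ of a point of $S_j$. Writing $K_j$ for the core of $U_j$, properties (iii) and (ii) give
$$|B_{U_j}(a,\eta R_j/2)|\le e^{1-h_j}m_j,\qquad K_j\subseteq B(a,4R_j). \tag{3}$$

Let $j^+$ be the first index after $j$ whose radius is at most $\eta R_j/8$. If there is none, put $j^+=p+1$ and $m_{p+1}=1$. The ball $B_{U_j}(a,\eta R_j/2)$ contains $K_{j^+}$ in the first case and contains $a$ in the second. In either case it has more than $m_{j^+}/4$ points. So (3) gives
$$h_j\le3+\ln(m_j/m_{j^+}).$$
Writing the logarithm as a sum of consecutive ratios, we obtain
$$\sum_j\beta_jh_j\le48p+\sum_{i=1}^p\ln\frac{m_i}{m_{i+1}}\sum_{j:\,j\le i<j^+}\beta_j .$$

Fix $i$, and let $j_0$ be the smallest index in the inner sum. Every index $j$ in that sum satisfies $j_0\le j<j_0^+$, and hence $R_j>\eta R_{j_0}/8$. By (2), $\beta_j\le(128/\eta)\,m_j/m_{j_0}$. The inner sum is therefore at most $128/(\eta\gamma)$. The logarithms add up to at most $\ln n$, which completes the proof. □

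### 3.3. The algorithm

A set $P$ *splits* $A$ if $A$ has points both inside and outside $P$.

> **ORDER($U$)**
>
> *Step 1.* Compute the radius $R$ and the core $K$. If $R=0$, list $K$ in any order, follow it with ORDER($U\setminus K$) if that set is nonempty, and stop.
>
> *Step 2.* Obtain $S,T,h,L$ from Lemma 6. For $t\in[0,L)$, put
> $$P_t=\{x\in U:d(x,S)\le t\},\qquad c(t)=\sum_{A\subseteq U\text{ split by }P_t}w_A\,\sigma_A(m/4).$$
> Let $\bar c$ be the average of $c$ on $[0,L)$.
>
> *Step 3.* Apply Lemma 7 with $M=2\bar c$, $E=\{t:c(t)\le2\bar c\}$ and $\nu=\lceil\sqrt{\Lambda/h}\,\rceil$.
>
> *Step 4.* The nested sets $P_t$, $t\in\Theta$, divide $U$ into layers. List the layers by increasing distance from $S$, and call ORDER on each.

In Step 3, $E$ has measure at least $L/2$ by Markov's inequality. Each $P_t$ contains $S$ and misses $T$, so every recursive call is on at most $(1-\gamma)m$ points. There are $O(n)$ calls, and each function $c$ has at most $m$ steps. The expected running time is therefore polynomial.

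### 3.4. Proof of Theorem 1

Run ORDER($V$). Say that $A$ is *settled* at the deepest call whose set $U$ contains it. Its span is then less than $m$, so
$$\Phi_\pi(A)\le\sigma_A(m/4)\operatorname{span}_\pi(A).$$

If $R=0$ at that call, then $A$ meets $K$. More than $m/4$ points are then at distance zero from $A$, so $\sigma_A(m/4)=0$ and $A$ costs nothing.

Now let $R>0$. A set settled here meets at least two layers. Its span is at most the total size of the layers from its first to its last. If a layer $Y$ is in this range, then $A$ is split by one of the at most two chosen cuts bordering $Y$. Each of those cuts has $c(t)\le\theta$. Hence
$$\sum_{A\text{ settled at }U}w_A\Phi_\pi(A)\le\sum_Y2\theta|Y|=2m\theta\le\frac{16\nu m}{L}\int_\Theta c+\frac{4\cdot2^{-\nu}m}{L}\int_0^Lc. \tag{4}$$

Call $A\subseteq U$ *active* at $U$ if some $P_t$ splits it. By the triangle inequality, the levels that split $A$ have measure at most $\min(\operatorname{diam}A,L)$.

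An active set is within $L$ of $S$. By (ii), all of $K$ is then within $4R$ of it. Thus $\rho_A(m/4)\le4R$, and
$$\beta_U(A):=m\,\sigma_A(m/4)/R\le16 .$$

Only sets settled at $U$ contribute to $\int_\Theta c$. Our choices give
$$\frac mL=\frac{8\sqrt h}{\eta}\cdot\frac mR,\qquad \nu\sqrt h\le2\sqrt\Lambda,\qquad 2^{-\nu}\sqrt h\le \frac h{\sqrt\Lambda}. \tag{5}$$
So the right side of (4) is at most
$$\frac{4096\sqrt\Lambda}{\eta}\sum_{A\text{ settled at }U}w_A\operatorname{diam}A+\frac{32}{\eta\sqrt\Lambda}\sum_{A\text{ active at }U}w_A\,\beta_U(A)\,h\min(\operatorname{diam}A,L).$$

Sum this over all calls. Each set is settled once, so the first terms total $O(\sqrt\Lambda)\sum_Aw_A\operatorname{diam}A$.

The calls at which a given $A$ is active form a chain satisfying Lemma 8, with $\delta=\operatorname{diam}A$ and $s_j=\sigma_A(m_j/4)$. The second terms therefore obey the same bound. This proves (1). □

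## 4. Proof of Lemmas 5 and 6

### 4.1. Making a random projection Lipschitz

We use the Gaussian Poincaré inequality [Boucheron et al. 2013]: if $g$ is a standard Gaussian vector and $H$ is Lipschitz, then $\operatorname{Var}H(g)\le\mathbb E|\nabla H(g)|^2$.

PROOF OF LEMMA 5. Rescale so that $R=1$. Put $\lambda=2\sqrt{h/\eta}$ and
$$F(x)=\max_{y\in N}\{\langle g,v_y\rangle-\lambda\,d(x,y)\}.$$
By the triangle inequality, $|F(x)-F(x')|\le\lambda\,d(x,x')$. Part (a) follows, because $1/(10\lambda)\ge\eta/\sqrt h$.

For (b), let $y_0\in N$ satisfy $d(x,y_0)\le3\eta$, and let $y^*$ be a maximizer for $x$. Let $Z$ be the maximum of $|\langle g,v_y-v_{y_0}\rangle|/|v_y-v_{y_0}|$ over those $y\in N$ with $v_y\ne v_{y_0}$, or zero if there are none. Then $\mathbb E\,e^{Z^2/4}\le\sqrt2\,|N|$, so $\mathbb EZ^2\le4h$ by Jensen's inequality.

Write $D=d(y^*,y_0)$. Comparing $y^*$ with $y_0$ in the maximum gives $d(x,y^*)\le3\eta+(Z/\lambda)\sqrt D$. Hence
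$$D\le6\eta+(Z/\lambda)\sqrt D\le6\eta+\frac{Z^2}{2\lambda^2}+\frac D2 .$$
It follows that $d(x,y^*)\le D+3\eta\le15\eta+Z^2/\lambda^2$, and so $\mathbb E\,d(x,y^*)\le16\eta$.

As a function of $g$, the difference $F(x)-\langle g,v_x\rangle$ is a maximum of finitely many affine functions. Its gradient is $v_{y^*}-v_x$ almost everywhere, and the squared length of this gradient is $d(x,y^*)$. Its variance is therefore at most $16\eta$. The same holds for $x'$, so
$$F(x)-F(x')=\langle g,v_x-v_{x'}\rangle+a+\xi,$$
where $a$ is a constant and $\mathbb E\xi^2\le64\eta$.

The Gaussian term has variance more than $1/2$, so its density is at most $1/\sqrt\pi$. Therefore
$$\Pr[|F(x)-F(x')|<0.1]\le\Pr[|\langle g,v_x-v_{x'}\rangle+a|<0.2]+\Pr[|\xi|\ge0.1]\le\frac{0.4}{\sqrt\pi}+6400\eta<\frac12 .$$
□

### 4.2. Proof of Lemma 6

Suppose first that some $u\in K$ has $|B_U(u,R/2)|\ge m/32$. Let $S$ be this ball, let $T=\{x\in U:d(u,x)\ge R\}$, and let $h=1$. The minimality of $R$ gives $|T|\ge3m/4$, and (i)–(iii) hold. So assume that
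$$|B_U(u,R/2)|<m/32\qquad\text{for all }u\in K. \tag{6}$$

Sort $K$ by increasing value of $h(x)=1+\ln(m/|B_U(x,\eta R)|)$. Let $H^-$ consist of the first $\lceil|K|/2\rceil$ points and $H^+$ of the last $\lceil|K|/2\rceil$. Both have more than $m/8$ points.

Put $h=\max_{x\in H^-}h(x)$. Then $1\le h\le\Lambda$, and $h(x)\ge h$ on $H^+$. Thus any $S\subseteq H^+$ satisfies (ii) and (iii), and it remains to arrange (i).

Let $H'$ be the set of points of $H^+$ within $\eta R$ of $H^-$. If $|H'|<|H^+|/2$, take $S=H^+\setminus H'$ and $T=H^-$. So assume that $|H'|>m/16$.

Choose a maximal set $N\subseteq H^-$ with pairwise distances more than $2\eta R$. The balls $B_U(y,\eta R)$, $y\in N$, are disjoint, and each has at least $e^{1-h}m$ points. Hence $|N|\le e^{h-1}$. Every point of $H'\cup H^-$ is within $3\eta R$ of $N$.

Sample $F$ from Lemma 5. By (6), at least $3/4$ of the pairs $(x,x')\in H'\times H^-$ have $d(x,x')>R/2$. The expected fraction of pairs with $|F(x)-F(x')|\ge0.1$ is thus at least $3/8$. With probability at least $1/6$ this fraction is at least $1/4$, and we resample until it is. After replacing $F$ by $-F$ if necessary, at least $1/8$ of the pairs have $F(x)\ge F(x')+0.1$.

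Let $a$ be the least value such that $F\le a$ on at least $1/16$ of $H^-$. Put
$$T=\{x'\in H^-:F(x')\le a\},\qquad S=\{x\in H':F(x)\ge a+0.1\}.$$
Fewer than $1/16$ of the pairs have $F(x')<a$. So at least $1/16$ of the pairs have $F(x)\ge a+0.1$, and $|S|\ge|H'|/16>m/256$. Also $|T|>m/128$. Finally, Lemma 5(a) gives $d(S,T)\ge\eta R/\sqrt h$. □

## 5. $O(\sqrt{\log n})$ Ratio for Linear Arrangement and Interval Graphs

We use spreading constraints in the manner of Even et al. [2000] and Charikar et al. [2010]:
$$\sum_{y\in Y}d(x,y)\ge\frac{|Y|(|Y|-1)}4\qquad\text{for all points }x\text{ and all }Y\subseteq V. \tag{7}$$
They can be checked by sorting the distances from each $x$. They imply that a ball of radius $r$ contains at most $4r+1$ points of $V$.

Distances between integer positions on a line form an $\ell_2^2$ metric, as one sees by writing the positions in unary. If the points of $V$ occupy distinct positions, the sum in (7) is at least $\lfloor|Y|^2/4\rfloor$, so (7) holds.

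**LEMMA 9.** *Suppose every ball of radius $r\ge0$ contains at most $a(r+1)$ points. Then the ordering of Theorem 1 satisfies*
$$\sum_Aw_A\operatorname{span}_\pi(A)\le O(a)\sum_Aw_A\bigl(\sqrt\Lambda\operatorname{diam}A+1\bigr).$$

PROOF. Let $\delta=\operatorname{diam}A$. The points within distance $r$ of $A$ lie in a ball of radius $r+\delta$. Hence $\rho_A(t)\ge t/a-1-\delta$, which is at least $t/(2a)$ when $t\ge2a(1+\delta)$. It follows that $\operatorname{span}_\pi(A)\le2a\,\Phi_\pi(A)+8a(1+\delta)$. Now apply (1). □

PROOF OF THEOREM 3. *Linear arrangement.* Discard hyperedges with fewer than two vertices. Minimize $\sum_Aw_A\operatorname{diam}A$ over $\ell_2^2$ metrics satisfying (7). This is a semidefinite program, and its value is at most OPT. Also $\sum_Aw_A\le\mathrm{OPT}$. Lemma 9 with $a=4$ finishes this case.

*Interval graphs.* Discard isolated vertices and let $M$ be the number of edges, so that $\mathrm{OPT}\ge M\ge n/2$. Introduce a point for each vertex and a point for each edge. Let $A_v$ consist of the point $v$ and the points of its incident edges. Minimize $\sum_v\operatorname{diam}A_v$ over $\ell_2^2$ metrics on these points, subject to (7). Here $x$ ranges over all points and $Y$ over sets of vertex points.

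This program has value at most OPT. To see this, order the vertices by the left endpoints of their intervals in an optimal solution. Place each edge point at the position of its later endpoint. In the optimal interval graph, the later neighbors of $v$ occupy the positions immediately after $v$. So $\operatorname{diam}A_v$ is at most their number.

To round a solution, replace each vertex point by $M$ coincident copies, and put all copies of $v$ in $A_v$. There are now at most $n^3$ points, and a ball of radius $r$ contains at most $4M(r+1)$ of them. Lemma 9 gives an ordering with
$$\sum_v\operatorname{span}_\pi(A_v)=O(M)\bigl(\sqrt{\log n}\cdot\mathrm{OPT}+n\bigr).$$

Assign to $v$ the interval $I_v=[\min\pi(A_v),\max\pi(A_v)]$. Adjacent vertices share an edge point, so their intervals meet.

Charge each intersecting pair to its longer interval $I_v$. The shorter interval lies in a fixed range of at most $3\operatorname{span}_\pi(A_v)+1$ positions around $I_v$, and it contains $M$ copies of its own vertex. Hence $v$ is charged at most $(3\operatorname{span}_\pi(A_v)+1)/M$ times. The total is $O(\sqrt{\log n})\cdot\mathrm{OPT}$. □

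## 6. $O(\sqrt{\log n})$ Ratio for Storage-Time Product

We now prove Theorem 4. The new difficulty is that every cut must be closed under taking predecessors.

The relaxation consists of an $\ell_2^2$ metric satisfying (7), together with real numbers $p(x)$. For each arc $e=(u,v)$ we require
$$\ell_e:=p(v)-p(u)\ge d(u,v),$$
and we minimize $\sum_ew_e\ell_e$. Every topological ordering is feasible. Constraint (7) gives $\ell_e\ge1/2$.

We recurse as in Section 3. A set with $m<8$ points is listed in any topological order, which costs $O(\ell_e)$ for each arc $e$ inside it. For $m\ge8$, the bound on ball sizes gives $R\ge m/32$. Obtain $S,T,h,L$ from Lemma 6, and put $W=\eta R/16$.

### 6.1. Levels that respect the arcs

We define $P_t=\{x\in U:\min(f(x),g(x))\le t\}$ for $t\in[0,L)$, with functions $f,g$ chosen as follows. Let $p_0$ and $p_1$ be the $\lceil\gamma m\rceil$-th smallest and the $\lceil\gamma m\rceil$-th largest values of $p$ on $U$.

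*Case 1: $p_1-p_0\ge W$.* Take $f=+\infty$ and $g(x)=(L/W)(p(x)-p_0)$. Each $P_t$ contains at least $\gamma m$ points and misses at least $\gamma m$ points.

*Case 2: $p_1-p_0<W$.* Fewer than $2\gamma m$ points have $p$-values outside $[p_0,p_0+W]$. So $S$ and $T$ each have at least $6\gamma m$ points with values in this window.

Comparing medians gives subsets $S'\subseteq S$ and $T'\subseteq T$ in the window, each of size at least $3\gamma m$, such that all $p$-values of one are at most all $p$-values of the other. We may assume that $S'$ has the smaller values. Otherwise, for this step only, we reverse the arcs, negate $p$, rename the left end of the window $p_0$, and list the resulting layers backward. Put
$$f(x)=\min_{y\in S'}\{d(x,y)+p(x)-p(y)\},\qquad g(x)=\frac LW\,(p(x)-p_0+W).$$
Then $f\le0$ on $S'$, while $f,g\ge L$ on $T'$. So $P_t$ contains $S'$ and misses $T'$. Along an arc $e$, the function $f$ increases by an amount in $[0,2\ell_e]$.

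In both cases $P_t$ is closed under predecessors within $U$. An arc $e=(u,v)$ inside $U$ that is split by $P_t$ has one of two types at level $t$.

- *Type 2: $g(u)\le t$.* Then $g(u)\le t<g(v)$. This happens for a set of levels of measure at most $(L/W)\ell_e$.
- *Type 1: $g(u)>t$.* Then we are in Case 2, and $f(u)\le t<f(v)$. This happens for a set of levels of measure at most $2\min(\ell_e,L)$.

A type 1 arc is close to $S$. Indeed, $g(u)>0$ gives $p(u)>p_0-W$. The minimizer $y$ in $f(u)$ therefore satisfies
$$d(u,y)\le L+2W\le\eta R/4. \tag{8}$$

### 6.2. The cost

Let $c_i(t)$ be the total weight of the arcs of type $i$ at level $t$, and let $\bar c_i$ be its average. On at least half of $[0,L)$, both $c_1\le4\bar c_1$ and $c_2\le4\bar c_2$. Hence, for some $i$, there is a set $E$ of measure at least $L/4$ on which $c_i\le4\bar c_i$ and $c_1+c_2\le2c_i$.

Apply Lemma 7 to $c_i$ and $E$, with $M=4\bar c_i$. Take $\nu=\lceil\sqrt{\Lambda/h}\,\rceil$ if $i=1$, and $\nu=\lceil\sqrt\Lambda\,\rceil$ if $i=2$. Cut at the levels in $\Theta$ and recurse on the layers. The final ordering is topological, and each layer has at most $(1-\gamma)m$ points.

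Each chosen cut has weight at most $2\theta$. As in (4), the arcs settled at $U$ cost at most
$$4m\theta\le\frac{32\nu m}{L}\int_\Theta c_i+\frac{16\cdot2^{-\nu}m}{L}\int_0^Lc_i .$$

If $i=2$, then because $m/W=O(1)$, this is at most
$$O(\sqrt\Lambda)\sum_{e\text{ settled at }U}w_e\ell_e+O(1/\sqrt\Lambda)\sum_{e\text{ inside }U}w_e\ell_e .$$
Each arc is settled once and lies inside $O(\Lambda)$ calls. These calls therefore total $O(\sqrt\Lambda)\sum_ew_e\ell_e$.

If $i=1$, then by (5) and $m/R\le32$, the cost is at most
$$O(\sqrt\Lambda)\sum_{e\text{ settled at }U}w_e\ell_e+O(1/\sqrt\Lambda)\sum_{e\text{ of type 1 at some level}}w_e\,\frac mR\,h\min(\ell_e,L).$$
Fix an arc $e=(u,v)$. By (8), the calls in which it appears in the last sum satisfy Lemma 8, with $A=\{u,v\}$, $\delta=\ell_e$ and $s_j=1/2$. So these calls also total $O(\sqrt\Lambda)\sum_ew_e\ell_e$. This proves Theorem 4. □

## 7. Open Questions

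Theorem 1 is optimal as a geometric statement, but we have not shown that its algorithmic consequences are optimal.

*Question 1.* Is the integrality gap of the semidefinite relaxation of MLA $\Omega(\sqrt{\log n})$?

*Question 2.* Suppose every ball of radius $r$ in an $\ell_2^2$ metric has $O(r+1)$ points. Can half of the points be ordered so that $|\pi(x)-\pi(y)|=O(\sqrt{\log n})\,d(x,y)$ for every pair of them? Theorem 1 gives such a bound only in expectation.

## 8. Conclusions

The loss of $\sqrt{\log n}$ that is needed to separate two large sets suffices to order the whole space. Fast growth makes separation expensive, but it can occur only a few times around any one point. The same accounting may help with other recursive uses of the ARV theorem.
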